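\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb{Z}_+}
\newcommand{\Lip}{\mathrm{Lip}(\rho)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bF}{\overline{F}}

\begin{document}
\title{A short proof of the Liao--Ma--Xia bounds on Stein's factors for Poisson approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We give a short and elementary proof of the theorem of Liao, Ma and Xia on Stein's factors for Poisson approximation with transportation cost $|\rho(i)-\rho(j)|$. As in their theorem, $\rho$ is strictly increasing and Poisson integrable, and is convex or concave in the bounds on the first difference. The bounds on the first and second differences are read off from one explicit kernel. We also prove the two estimates in the theorem that were originally obtained by numerical computation.

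\section{Framework and introduction}

The Stein--Chen method \cite{C75,BHJ92} bounds the error of a Poisson approximation in terms of the solution to a difference equation. Uniform bounds on this solution and on its differences are called Stein's factors. For the Wasserstein distance with linear cost they were obtained in \cite{BX06}, by means of the birth-death process approach of \cite{B88,BX01}. Weighted distances for more general birth-death processes were studied through intertwining relations in \cite{CD19}. The main theorem of \cite{LMX22} extends the three bounds of \cite{BX06} to non-linear costs, with improved constants. The purpose of this note is to prove that theorem in full by a much shorter argument. Beyond calculus, the only result we quote in the proof is Stirling's formula with its classical error bound.

Fix $\lambda>0$, let $\pi_i=e^{-\lambda}\lambda^i/i!$ for $i\in\ZZ:=\{0,1,2,\dots\}$, and write $\pi(f)=\sum_i\pi_if(i)$. (Under a square root, $\pi$ is the usual constant.) Let $\mathscr A$ consist of the strictly increasing functions $\rho$ on $\ZZ$ with $\pi(|\rho|)<\infty$. For $\rho\in\mathscr A$, put
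$$
\|f\|_{\Lip}=\sup_{i\ge0}\frac{|\Delta f(i)|}{\Delta\rho(i)},\qquad\text{where }\Delta f(i)=f(i+1)-f(i).
$$
The functions with $\|f\|_{\Lip}=1$ are the test functions for the Wasserstein distance with cost $|\rho(i)-\rho(j)|$. For a $\pi$-integrable $f$, the Stein equation
\begin{equation}\label{stein}
\lambda g_f(i+1)-ig_f(i)=f(i)-\pi(f),\qquad i\in\ZZ,
\end{equation}
determines $g_f(i)$ for every $i\ge1$. The quantities to be bounded are
$$
M_k(g_f)=\sup_{i\ge1}\frac{|\Delta^kg_f(i)|}{\Delta\rho(i)},\qquad k=0,1,2.
$$

Let $Qh(i)=\lambda\Delta h(i)-i\Delta h(i-1)$, the last term being absent when $i=0$. The equation $Qh_f=f-\pi(f)$ is (\ref{stein}) with
\begin{equation}\label{hg}
\Delta h_f(n)=g_f(n+1),\qquad n\in\ZZ.
\end{equation}
It determines $h_f$ up to an additive constant, which plays no role below. Set
$$
\|(-Q)^{-1}\|_{\Lip}=\sup_{\|f\|_{\Lip}=1}\|h_f\|_{\Lip},\qquad m_\rho=\sup_{i\ge0}\frac{\Delta\rho(i)}{\Delta\rho(i+1)},
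$$
allowing infinite values. Finally, let
$$
c_n=\frac{12\sqrt n}{\sqrt{2\pi}\,(12n+1)},\qquad
\varphi(s)=\begin{cases}e^{-s},&0\le s<1,\\ c_{\lfloor s\rfloor},&s\ge1,\end{cases}
$$
and, for $k=1,2$,
\begin{equation}\label{Xi}
\Xi_k(\lambda)=\int_0^1p^k\varphi(\lambda(1-p))\dd p=\frac1{\lambda^{k+1}}\int_0^\lambda(\lambda-s)^k\varphi(s)\dd s.
\end{equation}

\begin{thm}[Liao, Ma and Xia]\label{main}
For $\lambda>0$ and $\rho\in\mathscr A$,
\begin{align}
\sup_{\|f\|_{\Lip}=1}M_0(g_f)&\le m_\rho\|(-Q)^{-1}\|_{\Lip},\label{M0}\\
\sup_{\|f\|_{\Lip}=1}M_2(g_f)&\le m_\rho\|\Delta^2h_\rho\|_{\Lip}+2\left((2\Xi_2(\lambda))\wedge\lambda^{-1}\right).\label{M2}
\end{align}
When $\Delta^2\rho\ge0$ on $\ZZ$,
\begin{equation}\label{M1a}
\sup_{\|f\|_{\Lip}=1}M_1(g_f)\le m_\rho\|\Delta h_\rho\|_{\Lip}+2m_\rho\Xi_1(\lambda),
\end{equation}
and when $\Delta^2\rho\le0$ on $\ZZ$,
\begin{equation}\label{M1b}
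\sup_{\|f\|_{\Lip}=1}M_1(g_f)\le m_\rho\|\Delta h_\rho\|_{\Lip}+2\Xi_1(\lambda).
\end{equation}
Furthermore, for every $\lambda>0$,
\begin{equation}\label{num}
\Xi_1(\lambda)\le\frac12\wedge\frac{4}{3\sqrt{2\pi\lambda}},\qquad
\Xi_2(\lambda)\le\frac13\wedge\frac{16}{15\sqrt{2\pi\lambda}}.
\end{equation}
\end{thm}

\begin{rem}
This contains all of \cite[Theorem 1.2]{LMX22}. Indeed, splitting the last integral in (\ref{Xi}) at the integers gives the expressions by which $\Xi_1$ and $\Xi_2$ are defined there. For $\lambda\le1$ they are
$$
\lambda^2\Xi_1(\lambda)=e^{-\lambda}+\lambda-1,\qquad\lambda^3\Xi_2(\lambda)=(\lambda-1)^2-2e^{-\lambda}+1,
$$
and for $\lambda>1$, with $N=\lfloor\lambda\rfloor$,
\begin{align*}
\lambda^2\Xi_1(\lambda)&=\frac{(e-1)(\lambda-1)+1}{e}+\sum_{n=1}^{N-1}c_n\Big(\lambda-n-\frac12\Big)+\frac{c_N}2(\lambda-N)^2,\\
\lambda^3\Xi_2(\lambda)&=\frac{(e-1)(\lambda-1)^2+2\lambda+e-4}{e}\\
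&\qquad+\sum_{n=1}^{N-1}c_n\Big((\lambda-n)^2-(\lambda-n)+\frac13\Big)+\frac{c_N}3(\lambda-N)^3.
\end{align*}
Since $4/(3\sqrt{2\pi})<0.532$ and $16/(15\sqrt{2\pi})<0.426$, (\ref{num}) implies the estimates of $\Xi_1$ and $\Xi_2$ that were obtained numerically in that paper.
\end{rem}

\begin{rem}
The proof in \cite{LMX22}, the only earlier one we know of, finds an extremal test function for each $k$ and each $i$ with the help of results from \cite{BX01,BX06,LM09}. It then computes the differences of these functions case by case, up to the third order, and integrates them along coupled immigration-death processes. A separate computation yields the term $\lambda^{-1}$. Here the differences fall on a kernel that depends on neither $f$ nor $\rho$, and the cost enters only through inequality (\ref{key}). The extremal functions, the process, its coupling and resolvent, and the imported lemmas are no longer needed.
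\end{rem}

\begin{rem}
Several ingredients are known. The representation (\ref{rep}) is a case of the covariance formulae of \cite{ERS20,ES22}, and \cite{RS26} develops a calculus of such kernels for continuous laws. The ratios in (\ref{AB}) are the $e_n^+$ and $e_{n+1}^-$ of \cite{BX01,BX06}. Their monotonicity and convexity, and an identity equivalent to (\ref{jump}), come from those papers; see also \cite{E26}. Isolating one coefficient of exceptional sign is the classical device for total variation \cite[Lemma 1.1.1]{BHJ92}, and unweighted bounds on higher differences are given in \cite{D08}. With $p=e^{-t}$, identity (\ref{gf}) is the generating function form of the representation in \cite{B88}. The bound by the largest Poisson probability follows \cite{BB92,BX06}, and the majorant $\varphi$ is the one implicit in \cite{LMX22}. Whatever we use from these sources is proved below.
\end{rem}

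\section{The proofs}

Let $F(n)=\sum_{i\le n}\pi_i$ and $\bF=1-F$, and define the kernel
$$
G_j(n)=\frac{F(n\wedge j)\,\bF(n\vee j)}{\lambda\pi_n},\qquad j,n\in\ZZ.
$$
Differences of $G_j(n)$ are always taken in $n$. Multiplying (\ref{stein}) by $\pi_i$ and summing over $i\le n$ gives $\lambda\pi_ng_f(n+1)=\sum_{i\le n}\pi_i(f(i)-\pi(f))$. For $f=\mathbf 1_{(j,\infty)}$ the right-hand side is $-F(n\wedge j)\bF(n\vee j)$. Writing a general $f$ as $f(0)+\sum_j\Delta f(j)\mathbf 1_{(j,\infty)}$, we obtain
\begin{equation}\label{rep}
g_f(n+1)=-\sum_{j\ge0}G_j(n)\Delta f(j).
\end{equation}
Fubini's theorem justifies this, with absolute convergence, whenever $\sum_j|\Delta f(j)|\bF(j)<\infty$. That condition holds if $f$ is bounded or $\|f\|_{\Lip}<\infty$, because $\sum_j\bF(j)=\lambda$ and $\sum_j\Delta\rho(j)\bF(j)=\pi(\rho)-\rho(0)$.

\begin{lem}\label{kernel}
Let $n\in\ZZ$.
\begin{itemize}
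\item[\rm(i)] $\Delta G_j(n)\le0$ for $j\le n$, $\Delta G_j(n)\ge0$ for $j>n$, and
$$
-\sum_{j\le n}\Delta G_j(n)=\sum_{j>n}\Delta G_j(n)\le\Xi_1(\lambda).
$$
\item[\rm(ii)] $\Delta^2G_j(n)\ge0$ for $j\ne n+1$, and $-\Delta^2G_{n+1}(n)\le(2\Xi_2(\lambda))\wedge\lambda^{-1}$.
\end{itemize}
\end{lem}

\noindent{\bf Proof.} {\it The signs and the bound $\lambda^{-1}$.} Repeated integration by parts gives $F(n)=\int_\lambda^\infty e^{-y}y^n/n!\dd y$. Substituting $y=\lambda x$, we get
\begin{equation}\label{AB}
\begin{aligned}
A(n)&:=\frac{F(n)}{\lambda\pi_n}=\int_1^\infty x^ne^{\lambda(1-x)}\dd x,\\
B(n)&:=\frac{\bF(n)}{\lambda\pi_n}=\int_0^1x^ne^{\lambda(1-x)}\dd x.
\end{aligned}
\end{equation}
Each difference in $n$ multiplies the integrand by $x-1$. So $A$ is increasing, $B$ is decreasing, and both are convex. Since $G_j=\bF(j)A$ on $\{0,\dots,j\}$ and $G_j=F(j)B$ on $\{j,j+1,\dots\}$, all the assertions about signs follow. Moreover, $G_{n+1}$ agrees with $\bF(n+1)A$ at $n$ and $n+1$, while at $n+2$ it is smaller by
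$$
\frac{\bF(n+1)F(n+2)-F(n+1)\bF(n+2)}{\lambda\pi_{n+2}}=\frac1\lambda.
$$
Therefore
\begin{equation}\label{jump}
\Delta^2G_{n+1}(n)=\bF(n+1)\Delta^2A(n)-\lambda^{-1}\ge-\lambda^{-1}.
\end{equation}

{\it The bounds $\Xi_1$ and $2\Xi_2$.} Take $f(j)=z^j$ with $0<z<1$. Then $g_f(n+1)=\int_z^1x^ne^{\lambda(z-x)}\dd x$, because this function solves (\ref{stein}):
$$
\int_z^1(\lambda x^n-nx^{n-1})e^{\lambda(z-x)}\dd x=z^n-e^{\lambda(z-1)}=f(n)-\pi(f).
$$
Insert it into (\ref{rep}), divide by $1-z$ and substitute $x=1-p+pz$ to obtain
\begin{equation}\label{gf}
\sum_{j\ge0}G_j(n)z^j=\int_0^1(1-p+pz)^ne^{\lambda(1-p)(z-1)}\dd p.
\end{equation}
The integrand equals $\sum_jq_p(j)z^j$, where $q_p$ is the convolution of the Binomial$(n,p)$ and Poisson$(\lambda(1-p))$ laws. Each difference in $n$ multiplies it by $p(z-1)$. Comparing coefficients, with $q_p(-1)=0$, gives
\begin{align*}
\Delta G_j(n)&=\int_0^1p\,[q_p(j-1)-q_p(j)]\dd p,\\
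\Delta^2G_{n+1}(n)&=\int_0^1p^2[q_p(n-1)-2q_p(n)+q_p(n+1)]\dd p.
\end{align*}
Hence both sides of the equality in (i) telescope to $\int_0^1p\,q_p(n)\dd p$, and $-\Delta^2G_{n+1}(n)\le2\int_0^1p^2q_p(n)\dd p$.

By (\ref{Xi}), it remains to check that $q_p(n)\le\varphi(s)$ for $s=\lambda(1-p)$. Convolution does not increase the largest atom of a law, so $q_p(n)\le e^{-s}s^l/l!$ with $l=\lfloor s\rfloor$. For $l=0$ this is $\varphi(s)$. For $l\ge1$ it is at most $e^{-l}l^l/l!$, which is at most $c_l$ because
$$
\log\frac{l!}{\sqrt{2\pi l}\,(l/e)^l}\ge\frac1{12l}-\frac1{360l^3}\ge\frac1{12l}-\frac1{24l(12l+1)}\ge\log\Big(1+\frac1{12l}\Big).
$$
The first inequality is the classical error bound for Stirling's series \cite[\S5.11(ii)]{NIST}, and the last is $\log(1+x)\le x-x^2/(2+2x)$ at $x=1/(12l)$. \qed

\medskip

We now bring in the cost. By the definitions, every function $u$ on $\ZZ$ satisfies
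\begin{equation}\label{shift}
|\Delta u(n)|\le\|u\|_{\Lip}\Delta\rho(n)\le m_\rho\|u\|_{\Lip}\Delta\rho(n+1).
\end{equation}
From here on, let $\|f\|_{\Lip}=1$ and $n\in\ZZ$. Write $x^\pm=\max(\pm x,0)$, so that $|x|=\mp x+2x^\pm$. For $k=1,2$ and either choice of sign, applying (\ref{rep}) first to $f$ and then to $\rho$ gives
\begin{align*}
|\Delta^kg_f(n+1)|&\le\sum_j|\Delta^kG_j(n)|\Delta\rho(j)\\
&=\pm\Delta^kg_\rho(n+1)+2\sum_j\big(\Delta^kG_j(n)\big)^\pm\Delta\rho(j).
\end{align*}
By (\ref{hg}) and (\ref{shift}) with $u=\Delta^kh_\rho$, it follows that
\begin{equation}\label{key}
\frac{|\Delta^kg_f(n+1)|}{\Delta\rho(n+1)}\le m_\rho\|\Delta^kh_\rho\|_{\Lip}+2\sum_j\big(\Delta^kG_j(n)\big)^\pm\frac{\Delta\rho(j)}{\Delta\rho(n+1)}.
\end{equation}

\medskip

\noindent{\bf Proof of (\ref{M0}).} Take $u=h_f$ in (\ref{shift}), and use (\ref{hg}) together with $\|h_f\|_{\Lip}\le\|(-Q)^{-1}\|_{\Lip}$. \qed

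\medskip

\noindent{\bf Proof of (\ref{M1a}).} Use (\ref{key}) with $k=1$ and the negative parts. By Lemma~\ref{kernel}(i), these vanish unless $j\le n$, and their sum is at most $\Xi_1(\lambda)$. For $j\le n$, convexity gives $\Delta\rho(j)\le\Delta\rho(n)\le m_\rho\Delta\rho(n+1)$. \qed

\medskip

\noindent{\bf Proof of (\ref{M1b}).} Use (\ref{key}) with $k=1$ and the positive parts. These vanish unless $j\ge n+1$, and their sum is again at most $\Xi_1(\lambda)$. For $j\ge n+1$, concavity gives $\Delta\rho(j)\le\Delta\rho(n+1)$. \qed

\medskip

\noindent{\bf Proof of (\ref{M2}).} Use (\ref{key}) with $k=2$ and the negative parts. By Lemma~\ref{kernel}(ii), only the term $j=n+1$ can be non-zero, and it is at most $(2\Xi_2(\lambda))\wedge\lambda^{-1}$. \qed

\medskip

\noindent{\bf Proof of (\ref{num}).} As $\varphi\le1$, we have $\Xi_k(\lambda)\le1/(k+1)$. For the other two bounds we show that
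\begin{equation}\label{Phi}
\Phi(x):=\int_0^x\varphi(s)\dd s\le\sqrt{2x/\pi},\qquad x\ge0.
\end{equation}
For $x\le1$, the Cauchy--Schwarz inequality gives $\Phi(x)^2\le x/2\le2x/\pi$. For integers $n\ge1$,
$$
\sqrt{2\pi}\,c_n=\frac1{\sqrt n+1/(12\sqrt n)}\le\frac1{\sqrt{n+1/6}}\le2\Big(\sqrt{n+2/3}-\sqrt{n-1/3}\Big),
$$
where the last step uses $\sqrt{n+2/3}+\sqrt{n-1/3}\le2\sqrt{n+1/6}$. Since $\Phi(1)=1-e^{-1}<0.64<\sqrt{4/(3\pi)}$ and $\Phi(n+1)=\Phi(n)+c_n$, induction yields $\Phi(n)\le\sqrt{2(n-1/3)/\pi}$. Between consecutive positive integers $\Phi$ is affine and the square root is concave, so (\ref{Phi}) follows.

Integrating by parts in (\ref{Xi}) and using (\ref{Phi}), we conclude that
$$
\Xi_k(\lambda)=\frac{k}{\lambda^{k+1}}\int_0^\lambda(\lambda-x)^{k-1}\Phi(x)\dd x\le\frac{2k}{\sqrt{2\pi\lambda}}\int_0^1(1-t)^{k-1}\sqrt t\dd t.
$$
The last integral is $2/3$ for $k=1$ and $4/15$ for $k=2$. This proves (\ref{num}), and with it Theorem~\ref{main}. \qed

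\end{document}
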